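# Memoryless Safe Feedback Control via Barrier States: A Universal Law for One-Sided Constraints and Sharp Relative-Degree Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when static feedback of a barrier state keeps an uncertain control-affine system with unconstrained inputs safe from every safe initial state. For dynamics with linear growth, and affine constraints with well-defined relative degrees and a common favorable input direction, one explicit smooth function of the barrier state guarantees safety for all time. It uses no model, no derivatives, and no knowledge of the relative degrees or the direction, and it tolerates unmatched Hölder disturbances of unknown size. When the direction is known, the sharp exponent for a power barrier is $r/\gamma-1$, where $r$ is the relative degree and $\gamma$ is the Hölder exponent. For integrator-type dynamics with bounded matched disturbances, repulsive power barriers guarantee safety around smooth compact convex obstacles up to relative degree four, and inside an interval up to relative degree two. Both limits are sharp. These results bound the signals on bounded time intervals. For strict-feedback plants with known coefficient bounds, a feedback linear in the state and the barrier state also gives uniform bounds and regulation.

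## 1. Introduction

A learning controller is most likely to violate a constraint before it has learned, when its model and its policy are both wrong. It is therefore useful to know which safety guarantees can be obtained from a measurement of the constraint alone.

Control barrier functions (Ames et al., 2017) enforce safety through a model-based inequality. At high relative degree, they differentiate the constraint and protect a subset of the safe set (Xiao and Belta, 2022). Wang et al. (2025) add a reciprocal term that dominates matched disturbances of unknown size, but their high-order design retains the model and the restriction on initial states.

Funnel control removes the model; see Berger et al. (2023). At high relative degree, it relies on output derivatives or on filters of known order, together with stable internal dynamics. The model-free barrier functions of Lanza et al. (2026) also use output derivatives. The controller of Miller and Davison (1991) is dynamic, uses switching, and requires a minimum-phase plant. Artificial potentials (Khatib, 1986) are memoryless, but their energy argument applies to second-order dynamics.

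The barrier state (BaS) of Almubarak et al. (2025) turns safety into boundedness of one coordinate, without reference to relative degree. Satharasi et al. (2026) combine it with concurrent learning and an actor-critic policy. The general guarantees in both works are local, and the latter also needs a differentiable value function, excitation, and gain conditions. Satharasi et al. leave global safety, moving obstacles, and disturbances for future work.

In this paper, we show that static feedback of the BaS can provide global safety by itself, and we identify its limits. The contributions are as follows.

- First, one fixed function of the BaS is safe for every plant satisfying the growth and direction conditions of Section 2 (Theorem 1). This includes every linear plant with one affine constraint that the input affects, whether or not it is stable or minimum phase.
- Second, we find the exact growth that a power barrier needs (Theorem 2). Under bounded disturbances, linear feedback of the usual inverse barrier works up to relative degree two and fails beyond it.
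- Third, for integrator-type dynamics, we prove that repulsive power barriers work around smooth compact convex obstacles up to relative degree four, and in an interval up to two, and no further (Theorem 3).
- Fourth, we obtain global safe regulation of strict-feedback plants with known coefficient bounds (Theorem 4).

The idea of sweeping through control directions is due to Nussbaum (1983) and Mårtensson (1985), and static versions appear in funnel control. The first-order case of our exponent condition is known for equations driven by Hölder noise (Di Nunno et al., 2023). The critical equation $h'''=h^{-2}$ is familiar from thin films (Duffy and Wilson, 1997). The failure in an interval resembles oscillatory blow-up in Emden–Fowler equations (Kiguradze and Chanturia, 1993). The coordinates in Theorem 4 adapt the nonovershooting design of Krstic and Bement (2006).

## 2. Problem Formulation

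Consider the system

$$
x(t)=x_0+\int_0^t\big(Y(x)\theta+f(x)+g(x)u\big)\,ds+w(t), \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w(0)=0$, and $Y,f,g$ are locally Lipschitz. The constraints are

$$
h_i=c_i^\top x+o_i(t)>0,\qquad i=1,\dots,q .
$$

The disturbance $w$ and the offsets $o_i$ are $\gamma$-Hölder on bounded intervals, for some $\gamma\in(0,1]$. A bounded additive disturbance corresponds to $\gamma=1$.

**Assumption 1.** There are compact sets of matrices $\mathcal A$ and $\mathcal G$, and Borel functions $A$ and $a$ with $a$ bounded, such that
$$
Y(x)\theta+f(x)=A(x)x+a(x),\qquad A(x)\in\mathcal A,\qquad g(x)\in\mathcal G .
$$

**Assumption 2.** There are integers $r_i\ge1$ and a vector $d\in\mathbb R^m$ such that, for every $i$, all $A_l\in\mathcal A$, and all $G\in\mathcal G$,

$$
c_i^\top A_1\cdots A_jG=0\quad(0\le j\le r_i-2),\qquad c_i^\top A_1\cdots A_{r_i-1}Gd>0. \tag{2}
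$$

Let $r=\max_i r_i$, and let $\mathcal D$ be the set of vectors $d$ satisfying (2). By compactness, $\mathcal D$ is an open cone.

**Remark 1.** For a linear plant with $q=1$, the assumptions hold exactly when $c_1^\top(sI_n-A)^{-1}G\not\equiv0$. They also hold for the first state of a globally Lipschitz strict-feedback system whose virtual and actual control coefficients are bounded and bounded away from zero. They exclude two-sided constraints, which are treated in Theorem 3.

**Definition 1.** A feedback is *globally safe* if, for every $T<\infty$ and every closed-loop solution on $[0,T)$ with all $h_i>0$, the state and all $1/h_i$ are bounded on $[0,T)$.

By the continuation theorem, every maximal solution under a globally safe feedback exists and satisfies the constraints for all $t\ge0$. The objective is to achieve this by adding a memoryless correction to a nominal input $v$. The signal $v$ may come from any learning algorithm.

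## 3. Safety-Embedded Model

Following Almubarak et al. (2025), aggregate the constraints into one BaS,
$$
z=\sum_{i=1}^q 1/h_i .
$$
The usual constant shift is omitted. Instead of differentiating $z$, we represent each $h_i$ by an integral equation.

Call a function $y$ *$L$-regular* if $L\ge1$, $|y|\le L$, and $|y(t)-y(s)|\le L|t-s|^\gamma$ for $|t-s|\le1$. Call a kernel $H(t,s)$, $t\ge s$, *repelling of order $r$*, with constants $\kappa>0$ and $\lambda\ge0$, if

$$
t\mapsto e^{\lambda t}H(t,s)\ \text{is nondecreasing},\qquad H(t,s)\ge\kappa(t-s)^{r-1}\ \text{ for } t-s\le1 .
$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal D_0\subset\mathcal D$ be compact. Fix a solution on $[0,T)$, $T<\infty$, and a measurable signal $v$ with $\|v\|\le L_v(1+\|x\|)$. There exist $t_0<T$ and constants $C,\kappa,\lambda$ with the following property.*

*Suppose that on $[t_0,t_1]$, $t_1<T$, the input is split as $u=v+b+\psi d$, where $b,\psi,d$ are bounded and measurable, $\psi\ge0$, and $d(t)\in\mathcal D_0$. Then*

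$$
h_i(t)=y_i(t)+\int_{t_0}^tH_i(t,s)\psi(s)\,ds, \tag{3}
$$

*where $y_i$ is $C(1+\sup\|b\|)$-regular and $H_i$ is repelling of order $r_i$. If $r_i\ge2$, then also $\partial_tH_i\ge\kappa(t-s)^{r_i-2}$ almost everywhere.*

**Proof.** Write $v=K(t)x+v_0(t)$, where
$$
v_0=\frac{v}{1+\|x\|},\qquad K=\frac{v_0x^\top}{\|x\|},
$$
and $K=0$ when $x=0$. Both are bounded by $L_v$. Let $\Phi$ be the transition matrix of $\hat A(t)=A(x(t))+g(x(t))K(t)$. Variation of constants gives (3) with
$$
H_i(t,s)=c_i^\top\Phi(t,s)g(x(s))d(s),\qquad y_i=c_i^\top x^0+o_i,
$$
where
$$
x^0(t)=x(t_0)+\int_{t_0}^t\big(\hat Ax^0+a(x)+g(x)(v_0+b)\big)ds+w(t)-w(t_0).
$$
Gronwall's inequality bounds $x^0$ by a multiple of $1+\sup\|b\|$. The equation then gives the Hölder bound.

The products in (2) are unchanged when the $A_l$ are replaced by the corresponding values of $\hat A$. Indeed, each additional term begins with $c_i^\top A_1\cdots A_jG$ for some $j\le r_i-2$. Let $\kappa_0>0$ be the minimum of the positive products in (2) over $\mathcal A$, $\mathcal G$, and $\mathcal D_0$.

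If $r_i\ge2$, then $H_i(s,s)=0$, and the Peano–Baker series gives
$$
\partial_tH_i(t,s)\ge\frac{\kappa_0(t-s)^{r_i-2}}{(r_i-2)!}-C_1(t-s)^{r_i-1}.
$$
If $r_i=1$, then $H_i(s,s)\ge\kappa_0$ and $|\partial_tH_i|\le C_1$. The constant $C_1$ does not depend on the splitting. The claims follow by taking $T-t_0$ small and $\lambda=2C_1/\kappa_0$. $\square$

The next lemma shows that $h$ can become small only if the repelling input is weak.

**Lemma 2.** *Let $h=y+\int_{t_0}^tH\psi\,ds$ be positive on $[t_0,t_1]$, where $y$ is $L$-regular, $H$ is repelling of order $r$, and $\psi\ge0$. Suppose that $h(t_1)\le\varepsilon\le1$, that $h(t_0)>6\varepsilon$, and that $\psi\ge\psi_*$ whenever $h\le6\varepsilon$. Then*

$$
\psi_*\le C\,L^{r/\gamma}\varepsilon^{1-r/\gamma}, \tag{4}
$$

*where $C$ depends only on $r,\gamma,\kappa,\lambda$.*

**Proof.** Define $\delta$ by $(1+\lambda)L\delta^\gamma=\varepsilon$, so that $\delta\le1/(1+\lambda)$. Take $\sigma\in[t_0,t_1]$ with $t_1-\sigma\le\delta$. Monotonicity of the weighted kernel gives
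$$
h(t_1)-y(t_1)\ge e^{-\lambda(t_1-\sigma)}\big(h(\sigma)-y(\sigma)\big)+\int_\sigma^{t_1}H(t_1,s)\psi(s)\,ds .
$$
Hence
$$
e^{-1}h(\sigma)+\int_\sigma^{t_1}H(t_1,s)\psi(s)\,ds\le\varepsilon+L\delta^\gamma+L\lambda\delta\le2\varepsilon .
$$
Thus $h(\sigma)<6\varepsilon$ for every such $\sigma$, which forces $t_1-t_0>\delta$. Taking $\sigma=t_1-\delta$ gives $\kappa\psi_*\delta^r/r\le2\varepsilon$, which is (4). $\square$

## 4. Control Design

### 4.1 Unknown Direction and Relative Degree

Fix any $\bar z\ge3$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ below $\bar z$ and $\chi=1$ above $\bar z+1$. Let $\omega_1,\dots,\omega_m$ be rationally independent. The universal law is

$$
u=v+N(z),\qquad N(z)=\chi(z)\,e^{z}\,\big[\sin(\omega_1\ln\ln z),\dots,\sin(\omega_m\ln\ln z)\big]^\top, \tag{5}
$$

with $N=0$ for $z\le\bar z$. The correction often points the wrong way. However, its direction turns so slowly that a sufficiently high favorable band of $z$ dominates everything applied below it.

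### 4.2 Known Direction

If favorable directions are known, consider

$$
u=v+z^\alpha d(t),\qquad \alpha>0,\quad d(t)\in\mathcal D_0, \tag{6}
$$

where $d$ is measurable and $\mathcal D_0\subset\mathcal D$ is compact.

### 4.3 Curved Obstacles

Let $\mathcal O\subset\mathbb R^m$ be compact and convex, with nonempty interior and $C^1$ boundary. For a position $y\notin\mathcal O$, put $h=\operatorname{dist}(y,\mathcal O)$ and $\nu=\nabla h$. The unit vector $\nu$ extends continuously to $\partial\mathcal O$. Repulsion along $\nu$ gives the closed loop

$$
y^{(r)}=Ay^{(r-1)}+a(t)+kh^{-\alpha}\nu(y),\qquad \|a\|\le L\Big(1+\sum_{j=0}^{r-2}\|y^{(j)}\|\Big), \tag{7}
$$

where $k,\alpha>0$ and $A$ is a constant matrix. This covers an integrator chain with any linear drift, any linear nominal feedback, and any bounded matched disturbance. Neither $A$ nor $L$ needs to be known.

## 5. Safety and Stability Analysis

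**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $v$ is measurable and that, on each bounded time interval, $\|v\|\le L_v(1+\|x\|+z^\mu)$ for some $L_v,\mu\ge0$. Then (5) is globally safe, for every $\gamma\in(0,1]$.*

**Proof.** Fix a solution on $[0,T)$, $T<\infty$. If $z$ is bounded, then so is $x$, by Gronwall's inequality. Suppose that $z$ is unbounded.

Split $v=v_1+v_2$, with $\|v_1\|\le L_v(1+\|x\|)$ and $\|v_2\|\le L_vz^\mu$. Choose a closed ball $\mathcal D_0\subset\mathcal D\cap(-1,1)^m$ of positive radius. Apply Lemma 1 with $v_1$ to obtain $t_0$.

By Kronecker's theorem, the curve $\ell\mapsto(\sin\omega_1\ell,\dots,\sin\omega_m\ell)$ visits every neighborhood of the center of $\mathcal D_0$ at arbitrarily large $\ell$. The curve is Lipschitz, so it lies in $\mathcal D_0$ on intervals $[\ell_j-\eta,\ell_j]$, with $\eta>0$ fixed and $\ell_j\to\infty$. Put $\vartheta=e^{-\eta}<1$ and $Z=\exp(\exp\ell_j)$. The vector of sines in (5) then lies in $\mathcal D_0$ whenever $Z^\vartheta\le z\le Z$.

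For large $j$, let $t_1>t_0$ be the first time at which $z=Z$. On $[t_0,t_1]$, write $u=v_1+b+\psi d$, with $d(t)\in\mathcal D_0$ and
$$
b=v_2+N(z)\mathbf 1_{\{z<Z^\vartheta\}},\qquad \psi=e^z\mathbf 1_{\{z\ge Z^\vartheta\}} .
$$
For large $j$, we have $\|b\|\le2\sqrt m\,\exp(Z^\vartheta)$.

Some $i$ satisfies $h_i(t_1)\le\varepsilon:=q/Z$. For large $j$, we have $\varepsilon\le1$ and $h_i(t_0)>6\varepsilon$, and $h_i\le6\varepsilon$ implies $z\ge Z/(6q)\ge Z^\vartheta$. Lemmas 1 and 2 therefore give
$$
\exp\Big(\frac{Z}{6q}\Big)\le C\,Z^{r/\gamma}\exp\Big(\frac r\gamma Z^\vartheta\Big),
$$
with $C$ independent of $j$. Since $\vartheta<1$, this fails as $j\to\infty$. $\square$

The next theorem shows that no polynomially bounded function can replace $N$.

**Theorem 2.** *(a) Let Assumptions 1 and 2 hold, and let $\|v\|\le L_v(1+\|x\|)$ on each bounded interval. Then (6) is globally safe if $\alpha>r/\gamma-1$, and also if $\gamma=1$ and $\alpha=r-1$.*

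*(b) No other $\alpha>0$ has this property. More precisely, let $q=1$ and $h=1+c^\top x$, and let $F$ be continuous with $\|F(z)\|\le C(1+z^\alpha)$.*

- *If $\alpha<r-1$, then $u=Kx+F(z)$ is not globally safe for any $K$ and any linear plant of relative degree $r$, even with $w=0$.*
- *If $\gamma<1$ and $\alpha\le r/\gamma-1$, then $u=F(z)$ is not globally safe for the chain of $r$ integrators under some $\gamma$-Hölder disturbance.*

**Proof.** (a) Suppose that $z$ is unbounded on $[0,T)$. Then, for some $i$, there are times $t_1\to T$ with $\varepsilon=h_i(t_1)\to0$. Apply Lemma 1 with $b=0$ and $\psi=z^\alpha\ge h_i^{-\alpha}$, so that $y_i$ is $L$-regular for a fixed $L$. Lemma 2 gives
$$
(6\varepsilon)^{-\alpha}\le C\varepsilon^{1-r_i/\gamma},
$$
which is impossible if $\alpha>r_i/\gamma-1$.

In the remaining case, $\gamma=1$, $r_i=r\ge2$, and $\alpha=r-1$. The integral term $P$ in (3) is nondecreasing. Therefore
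$$
h_i(s)\le\varepsilon+L(t_1-s),\qquad P(t_1)-P(t_1-\varepsilon)\le(1+L)\varepsilon .
$$
Bounding the same increment from below through $\partial_tH_i$, and dividing by $\varepsilon$, gives
$$
\kappa\int_0^{t_1-\varepsilon-t_0}\frac{\sigma^{r-2}\,d\sigma}{\big((1+L)\varepsilon+L\sigma\big)^{r-1}}\le1+L .
$$
The left side diverges as $\varepsilon\to0$. Hence $z$ is bounded, and so is $x$.

(b) Let $\alpha<r-1$, so that $r\ge2$. The rows $c^\top$ and $c^\top A$ are independent, since otherwise every $c^\top A^jG$ would vanish. Choose $\xi$ with $c^\top\xi=0$ and $c^\top A\xi=-1$, and start from $x_0=V\xi$ with $V$ large. Then $h(0)=1$ and, with $A_K=A+GK$,
$$
\dot h(t)=Vc^\top Ae^{A_Kt}\xi+\int_0^tc^\top Ae^{A_K(t-s)}GF(z(s))\,ds .
$$
Suppose that the solution exists on $[0,2/V]$. There, the first term is at most $-3V/4$, and the kernel is $O((t-s)^{r-2})$. As long as $\dot h\le-V/2$ on $[0,t]$, we have $h(s)\ge V(t-s)/2$. The integral is then at most
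$$
C\int_0^{2/V}\sigma^{r-2}\big(1+(V\sigma/2)^{-\alpha}\big)d\sigma=O(V^{1-r}).
$$
Thus $\dot h<-V/2$ persists and $h(2/V)\le0$, a contradiction.

For the second claim, take $h=1+x_1$ and $x_0=0$, and prescribe $h(t)=(1-t)^\gamma$ on $[0,1)$. Then $|F(1/h)|\le C(1-t)^{\gamma-r}$. Since $\gamma<1$, the $r$-fold integral $P$ of $F(1/h)$ satisfies $|\dot P|\le C(1-t)^{\gamma-1}$. Hence $w_1=h-1-P$ is $\gamma$-Hölder. Applied to the first state, it produces the prescribed collision. $\square$

**Remark 2.** These results are pathwise. An Itô integral with bounded integrand is almost surely locally $\gamma$-Hölder for every $\gamma<1/2$. With such noise in any channel, (5) is almost surely safe, and so is (6) when $\alpha>2r-1$.

For other safe sets, the relative degree does matter.

**Theorem 3.** *(a) If $r\le4$ and $\alpha\ge r-1$, then (7) is globally safe for all $k,A,L$.*

*(b) Let $r\ge5$, and let $\mathcal O$ be the unit disc in the plane. For all $k,\alpha,\bar a>0$, some solution of (7) with $A=0$ and $\|a\|\le\bar a$ has $h\to0$ in finite time.*

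*(c) Consider $y^{(r)}=-\varphi(y)$ with the constraints $1\pm y>0$. If $r\le2$, then $\varphi=k[(1-y)^{-\alpha}-(1+y)^{-\alpha}]$ is globally safe for $k>0$ and $\alpha\ge1$. If $r\ge3$, no continuous $\varphi$ with $y\varphi(y)\ge0$ is globally safe.*

**Proof.** (a) Place the origin inside $\mathcal O$. By convexity, $\nu\cdot y\ge\varrho$ for some $\varrho>0$. Put $\psi=kh^{-\alpha}$ and $U=\int_h^1k\sigma^{-\alpha}d\sigma$, and fix a solution on $[0,T)$.

The cases $r\le2$ are classical. For $r=1$, $y$ is bounded because $\psi\le k$ where $h\ge1$, and then $\dot h\ge\psi-C$. For $r=2$, the function $C+\|y\|^2+\frac12\|\dot y\|^2+U$, with $C$ large, grows at most exponentially and diverges as $h\to0$.

Let $r\in\{3,4\}$. Let $I$ denote integration from $t_0$, and put $\tau=T-t_0\le1$. Constants $C$ may depend on $t_0$ and on the solution, whereas constants $C_0$ do not. For $\zeta\ge0$ and $j\ge1$,

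$$
I^{j+1}\zeta\le\tau I^j\zeta,\qquad \|y^{(j-1)}\|^2\le C+2\tau I\|y^{(j)}\|^2. \tag{8}
$$

*Step 1: a virial inequality.* Put $\rho=\frac12\|y\|^2$. We show that, for small $\tau$,

$$
\rho\ge\tfrac{\varrho}{2}I^r\psi-C. \tag{9}
$$

For $r=3$,
$$
\rho'''=\psi\,\nu\cdot y+\big(\tfrac32\|y'\|^2+y\cdot Ay'\big)'-y'\cdot Ay'+y\cdot a .
$$
Let $X=I^2\|y'\|^2$. Integrating three times gives
$$
\rho\ge\varrho I^3\psi+\tfrac32X-C-C_0I^2\big(\|y\|\|y'\|\big)-C_0I^3\big(\|y\|^2+\|y'\|^2\big).
$$
By (8), $I^2\|y\|^2\le C+2\tau^2X$. The Cauchy–Schwarz inequality then bounds the last two terms in magnitude by $C+C_0\tau X$. This proves (9).

For $r=4$, put $E=y'\cdot y'''-\frac12\|y''\|^2+U$. Then
$$
E'=(y'\cdot Ay'')'-y''\cdot Ay''+y'\cdot a,
$$
$$
\rho''''=\psi\,\nu\cdot y-4U+5\|y''\|^2+4E+(y\cdot Ay'')'-y'\cdot Ay''+y\cdot a .
$$
Since $U=o(\psi)$ as $h\to0$ and $U\le0$ for $h\ge1$, we have $\psi\,\nu\cdot y-4U\ge\varrho\psi/2-C_0$. Let $X=I^4\|y''\|^2$. Substituting for $E$ and integrating four times gives
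$$
\rho\ge\tfrac\varrho2I^4\psi+5X-C-C_0\mathcal R,
$$
where
$$
\mathcal R=I^3\big(\|y\|\|y''\|\big)+I^4\big(\|y'\|\|y''\|+\|y\|^2+\|y'\|^2\big)+I^5\|y''\|^2 .
$$
By (8), both $I^2\|y\|^2$ and $I^4\|y'\|^2$ are at most $C+4\tau^2X$. Writing $(t-s)^2=(t-s)^{1/2}(t-s)^{3/2}$ and using Cauchy–Schwarz gives
$$
I^3\big(\|y\|\|y''\|\big)\le C_0\big(I^2\|y\|^2\big)^{1/2}X^{1/2}.
$$
Likewise, $I^4(\|y'\|\|y''\|)\le(I^4\|y'\|^2)^{1/2}X^{1/2}$. Hence $\mathcal R\le C+C_0\tau X$, which proves (9).

*Step 2: the position converges.* The function $J=I^r\psi$ is nondecreasing. If $J\to\infty$, then (9) gives $\|y\|\to\infty$. But then $\psi$ is bounded, and so is $J$. Thus $J$ is bounded.

By Gronwall's inequality, $\|Ay^{(r-1)}+a\|\le C(1+I\psi)$. Integrating (7) $r-1$ times therefore gives

$$
y'=I^{r-1}(\psi\nu)+O(1). \tag{10}
$$

Thus $\|y'\|\le C+J'$ is integrable, and $y$ has a limit at $T$. If the limit lies outside $\mathcal O$, then $\psi$ and the state are bounded, as required.

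*Step 3: the limit is not on the boundary.* Suppose that it is. Then $\nu(y(t))$ converges. Increase $t_0$ so that $\nu(y(t))\cdot\nu(y(s))\ge\frac12$ for $s,t\ge t_0$. The new $J$ is still bounded, and (10) still holds, so
$$
\dot h\ge\tfrac12J'-C .
$$
Since $J'$ is nondecreasing and $h\to0$, integration over $[t,T)$ gives
$$
h(t)+\tfrac12(T-t)J'(t)\le C(T-t).
$$
Hence $J'$ is bounded and $\psi(s)\ge c(T-s)^{-\alpha}$ for some $c>0$. By monotone convergence, $\int_{t_0}^T(T-s)^{r-2-\alpha}ds<\infty$. This contradicts $\alpha\ge r-1$.

(b) We construct a trajectory that spirals onto the disc. Identify the plane with $\mathbb C$. Put $s=T-t$ and $D=s\,d/ds$. Then
$$
y^{(r)}=s^{-r}P(D)y,\qquad P(\zeta)=\prod_{j=0}^{r-1}(j-\zeta).
$$
As $\omega$ ranges over $(0,\infty)$, the argument of $P(-i\omega)$ increases from $\pi/2$ to $r\pi/2$. Since $r\ge5$, there is an $\omega$ for which $p:=P(-i\omega)$ is real and positive.

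Let $\sigma=s^{r/\alpha}$ and $\ell=\ln s$. We seek
$$
y=s^{-i\omega}W,\qquad W=1+\sum_{j\ge1}\big(a_j(\ell)+ib_j(\ell)\big)\sigma^j,
$$
where $a_j$ and $b_j$ are real polynomials. The undisturbed equation becomes

$$
\frac{\overline W\,P(D-i\omega)W}{|W|}=k\Big(\frac{|W|-1}{\sigma}\Big)^{-\alpha}. \tag{11}
$$

We solve (11) order by order in $\sigma$. At order zero, it holds with the constant $a_1=(k/p)^{1/\alpha}>0$. Suppose that it holds below order $j$, with $a_1,\dots,a_j$ and $b_1,\dots,b_{j-1}$ fixed.

The imaginary part at order $j$ has the form
$$
R\big(jr/\alpha+d/d\ell\big)\,b_j=\text{a known polynomial},
$$
where $R(\zeta)=\operatorname{Re}P(\zeta-i\omega)-p$ for real $\zeta$. The polynomial $R$ has degree $r$. A nonzero constant-coefficient differential operator is surjective on polynomials, so a solution $b_j$ exists.

In the real part at order $j$, the only undetermined term is $-k\alpha a_1^{-\alpha-1}a_{j+1}$, because $b_{j+1}$ does not enter $|W|$ before order $j+2$. This determines $a_{j+1}$.

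Stop after an order $M\ge\alpha$, so that $W$ is a finite sum. By Taylor's theorem, the error in (11) is $O(\sigma^{M+1}|\ell|^{M'})$ for some $M'$. Since $s^{-r}=\sigma^{-\alpha}$, the residual $a=y^{(r)}-kh^{-\alpha}\nu$ tends to zero as $s\to0$. Moreover, $h=|W|-1\sim a_1\sigma$. Starting at a sufficiently small $s$ gives the required solution.

(c) For $r\le2$, the classical arguments in (a) apply. Let $r\ge3$, and suppose that $\varphi$ is globally safe. Put $\bar\varphi=\max_{|y|\le1/2}|\varphi|$. For $V\ge\max\{1,2\sqrt{\bar\varphi}\}$, start from a state with

$$
y=0,\qquad y'=V,\qquad y''\ge V^2/2,\qquad y^{(j)}\ge0\quad(3\le j<r). \tag{12}
$$

While $y\le\frac12$ and $t\le1$, we have $y''\ge V^2/4$. Thus $y$ reaches $\frac12$ by time $1/(2V)$, with $(y')^2\ge5V^2/4$.

Until $y$ returns to zero, $y^{(r)}\le0$. By downward induction, each of $y^{(r-1)},\dots,y'$ is first nonnegative and then nonpositive, and it changes sign no earlier than the next higher derivative. Since $y<1$, the speed $y'$ rises to a maximum $V_1$, is then concave and nonincreasing, and vanishes at a first time $t_*$. Its graph lies above the segment from $(0,V)$ to $(t_*,0)$, so $t_*\le2/V$.

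Put $y_*=y(t_*)<1$ and $g_*=|y''(t_*)|$. After the maximum of $y'$, the magnitude $|y''|$ is nondecreasing. Hence $V_1^2\le2g_*y_*$, and $y$ returns to zero within a further time $\sqrt{2y_*/g_*}\le2/V$. Its return speed $V_2$ satisfies
$$
V_2^2\ge2g_*y_*\ge5V^2/4 .
$$
At the return, $|y''|\ge V_2^2/2$ and all derivatives of order below $r$ are nonpositive. Thus $-y$ satisfies (12) with $V_2$, and it solves an equation of the same type. The speeds grow geometrically and the durations are summable, which contradicts global safety. $\square$

The last theorem adds stability, using a feedback that is linear in $x$ and in the centered BaS $h^{-\alpha}-1$.

**Theorem 4.** *Let $m=q=1$ and $h=1+x_1$, and let $\dot w$ be bounded. Suppose that*

- *the drift is $A(x)x$, with $|A_{ij}|\le\Lambda$ and $A_{ij}=0$ for $j>i+1$;*
- *$g=b_n(x)e_n$, and $b_n$ and all $b_i:=A_{i,i+1}$ lie in $[1/\Lambda,\Lambda]$.*

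*Let $\alpha>n-1$ and $0<k\le[\Lambda(1+\alpha)2^{\alpha+2}]^{-1}$. There is a gain $K$, depending only on $n$ and $\Lambda$, such that*
$$
u=Kx+k(h^{-\alpha}-1)
$$
*keeps $x$ and $u$ bounded on $[0,\infty)$ from every safe initial state, and*
$$
h(t)\ge\min\Big\{\tfrac16h(0),\ c\big(1+\|x_0\|+\|\dot w\|_\infty\big)^{-n/(\alpha+1-n)}\Big\},
$$
*where $c=c(n,\Lambda,\alpha,k)>0$. If $\dot w\to0$, then $x\to0$. For $w=0$, the origin is also locally exponentially stable.*

**Proof.** Put $x_{n+1}=u$ and $\xi_1=x_1$, and define
$$
\xi_{i+1}=x_{i+1}+k_i\xi_i-l_i\sum_{j<i}\xi_j .
$$
Apart from disturbance terms, $\dot\xi_i=b_ix_{i+1}+\sum_{j\le i}m_{ij}(t)\xi_j$. The $m_{ij}$ are bounded in terms of $\Lambda$ and the earlier gains. Hence
$$
\dot\xi_i=b_i\xi_{i+1}+(m_{ii}-b_ik_i)\xi_i+\sum_{j<i}(m_{ij}+b_il_i)\xi_j .
$$
Choose $l_i$ so that the off-diagonal coefficients are nonnegative. Then choose $k_i$ so that the row sum is at most $-1$. Define $K$ by $\xi_{n+1}=u-Kx$. With $\xi=(\xi_1,\dots,\xi_n)^\top=Qx$ and $\psi=kh^{-\alpha}$,

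$$
\dot\xi=M(t)\xi+b_ne_n(\psi-k)+Q\dot w. \tag{13}
$$

The transition matrix of $M$ satisfies $\|\Phi(t,s)\|_\infty\le e^{-(t-s)}$. Choose $\lambda$ so that $M+\lambda I_n$ is entrywise nonnegative. By the Peano–Baker series, $e^{\lambda(t-s)}\Phi_{1n}(t,s)$ is nondecreasing in $t$ and is at least $((t-s)/\Lambda)^{n-1}/(n-1)!$.

Thus $h=y+\int_0^tH\psi\,ds$, where $H(t,s)=\Phi_{1n}(t,s)b_n(x(s))$ is repelling of order $n$ on the whole interval of existence. Here $y=1+\xi_1^0$, and $\xi^0$ solves (13) with the same $M(t)$ and with $\psi$ removed. Hence $y$ is $L$-regular, with $\gamma=1$ and $L=C(1+\|x_0\|+\|\dot w\|_\infty)$.

If $h(t_1)=\varepsilon<\min\{1,h(0)/6\}$, Lemma 2 gives $k(6\varepsilon)^{-\alpha}\le CL^n\varepsilon^{1-n}$. This is the stated lower bound on $h$. It bounds $\psi$, and then (13) bounds $x$ and $u$.

If $\dot w\to0$, then $\liminf h\ge\liminf y\ge1-\Lambda k\ge\frac34$. Where $h\ge\frac12$, the choice of $k$ gives $b_n|\psi-k|\le\frac12|\xi_1|$. There, almost everywhere,
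$$
\tfrac{d}{dt}\|\xi\|_\infty\le-\tfrac12\|\xi\|_\infty+\|Q\dot w(t)\|_\infty .
$$
Convergence and local exponential stability follow. $\square$

## 6. Example Study

Satharasi et al. (2026) consider a disc $\mathcal O$ in the state plane of
$$
\dot x_1=\theta_1x_1+\theta_2x_2,\qquad \dot x_2=\theta_3(x_1+x_2)+\theta_4x_1^2x_2+(2+\cos2x_1)u .
$$
The drift is superlinear, and the relative degree changes along the circle. Theorem 1 still applies if a supporting line is held fixed for a short time, which adds a small amount of memory.

Fix $\Delta>0$. Whenever the correction is off and $\operatorname{dist}(x,\mathcal O)\le1$, record the nearest point $\pi\in\mathcal O$ and the outer unit normal $c$ there. Apply (5) with $h=c^\top(x-\pi)$ until $\Delta$ has elapsed or the distance reaches $2$. Then switch the correction off.

During each episode, the state lies in a compact set on which Assumption 1 holds. If $\theta_2\ne0$, Assumption 2 holds with $r=1$ when $c_2\ne0$, and with $r=2$ when $c_2=0$. Since $\operatorname{dist}(x,\mathcal O)\ge h$, their actor with any bounded weights satisfies the growth condition of Theorem 1. The proof uses these conditions only along the solution, so $h$ is bounded away from zero on each episode.

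Episodes cannot accumulate. Each one either lasts $\Delta$, or is separated from the next by an uncorrected passage from distance $2$ to distance $1$ at bounded speed. Thus the obstacle is avoided from every safe initial state, for every $\theta$ with $\theta_2\ne0$, without excitation or gain conditions. The solution can cease to exist only if the nominal loop escapes to infinity away from the obstacle.

### 6.1 Discussion

For integrator chains with bounded matched disturbances, Theorems 2 and 3 give the following classification.

| Safe set | Relative degrees at which a repulsive power barrier can be globally safe |
|---|---|
| Half-space | all $r$ |
| Exterior of a disc | $r\le4$ |
| Interval | $r\le2$ |

Theorem 2 also describes the quadratic-basis actor of Satharasi et al. on a linear plant with one affine constraint and $r\ge2$. That actor is affine in $x$ and $1/h$. For $r=2$, it is globally safe whenever the weights are bounded and the coefficient of $1/h$ stays in a compact subset of $\mathcal D$. For $r\ge3$, no constant weights make it globally safe.

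Theorem 1 cannot include a uniform state bound. For $\dot x_1=u$, $\dot x_2=x_2-x_1$, and $h=1+x_1$, every safe trajectory with $x_2(0)<-1$ diverges.

## 7. Conclusion

For one-sided affine constraints satisfying Assumptions 1 and 2, a single memoryless function of the barrier state guarantees global safety without a model, a known relative degree, or a known control direction. We also obtained the sharp exponent for power barriers, the sharp relative-degree limits around a disc and in an interval, and global safe regulation for a strict-feedback class.

The results require unconstrained inputs and continuous measurement of the constraints, and the universal law can demand very large inputs. It leaves the nominal policy unchanged while $z\le\bar z$, but no optimality is claimed once it acts. Safe sets with several interacting obstacles remain open.

## References

Almubarak, H., Sadegh, N., and Theodorou, E.A. (2025). Barrier states theory for safety-critical multi-objective control. arXiv:2310.07022.

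Ames, A.D., Xu, X., Grizzle, J.W., and Tabuada, P. (2017). Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Autom. Control*, 62(8).

Berger, T., Ilchmann, A., and Ryan, E.P. (2023). Funnel control – a survey. arXiv:2310.03449.

Di Nunno, G., Mishura, Y., and Yurchenko-Tytarenko, A. (2023). Sandwiched SDEs with unbounded drift driven by Hölder noises. *Adv. Appl. Probab.*, 55(3).

Duffy, B.R. and Wilson, S.K. (1997). A third-order differential equation arising in thin-film flows and relevant to Tanner's law. *Appl. Math. Lett.*, 10(3).

Khatib, O. (1986). Real-time obstacle avoidance for manipulators and mobile robots. *Int. J. Robot. Res.*, 5(1).

Kiguradze, I.T. and Chanturia, T.A. (1993). *Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations*. Kluwer.

Krstic, M. and Bement, M. (2006). Nonovershooting control of strict-feedback nonlinear systems. *IEEE Trans. Autom. Control*, 51(12).

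Lanza, L., Köhler, J., Dennstädt, D., Berger, T., and Worthmann, K. (2026). A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Syst. Control Lett.*, 6(2).

Miller, D.E. and Davison, E.J. (1991). An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Trans. Autom. Control*, 36(1).

Nussbaum, R.D. (1983). Some remarks on a conjecture in parameter adaptive control. *Syst. Control Lett.*, 3(5).

Satharasi, T., Ogri, T.E., Qureshi, M., Volle, K., and Kamalapurkar, R. (2026). Safe adaptive feedback control via barrier states. arXiv:2601.00476.

Wang, X., Guo, Z., Guo, J., Yang, J., and Yan, Y. (2025). Enhancing robustness of control barrier function: A reciprocal resistance-based approach. arXiv:2507.18888.

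Xiao, W. and Belta, C. (2022). High-order control barrier functions. *IEEE Trans. Autom. Control*, 67(7).
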